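\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title[`Almost Sure' Chaos of the Learning Iteration]
{A Short Proof that the Learning Iteration is `Almost Surely' Chaotic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mondal and Ghosh model learning as the iteration of a computable map on rational
codes of programs, and assert that the iteration is `almost surely' chaotic.
We derive this from one triangle inequality. If a number $t$ is added modulo $1$
to the terms of a sequence whose index is a square, then at most one $t\in[0,1)$
gives a sequence that is not chaotic. The non chaotic iterations therefore have
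infinitely many disjoint translates. The original statement names no probability,
and it is false for some. We prove it for every translation invariant, finitely
additive probability on the set of all learning iterations.
\end{abstract}

\maketitle

\section{Motivation}\label{intro}

The main theorem of Mondal and Ghosh \cite[Theorem 3.1]{ml} says that a learning
iteration is almost surely chaotic. Its proof is a reference to their earlier
paper \cite{gm}, where the work is done by a clustering construction, cardinal
arithmetic, and a measure on the accumulation points of a sequence.

The shortest argument we know is in their later paper \cite{dn}, which repeats the
statement as its Theorem 4.1 and supplies a definition of chaos. It removes three
kinds of orbit in turn. Looping orbits are discarded because they are finite.
Convergent orbits are discarded because they form a diagonal in a space of
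accumulation points. Orbits that visit their accumulation points in a fixed order
are discarded because the order lasts $N$ steps with probability $p^N$, where $p$
is itself random. The conclusion is then applied to computable orbits. This last
step leaves a gap, since the computable orbits are themselves a null set for the
measure used (subsection \ref{sm}).

The present paper removes all the non chaotic orbits at once, and does so inside
the class of computable iterations. The whole proof is lemma \ref{key} and theorem
\ref{main}. It needs no accumulation points, no independence, and no result from
\cite{gm,ml,dn}.

One qualification is needed. The statement in \cite{ml} specifies no probability,
and it cannot be proved until one is supplied. We keep the authors' class of
learners and their definition of chaos. Reading `at random' as `translation
invariant' is our choice, explained in subsection \ref{as}. For comparison,
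theorem \ref{seq} treats their measure on accumulation points as well.

The ingredients are classical. Bounding a measure by disjoint translates goes back
to Vitali. Testing an `almost every' statement along parallel lines is the method
of prevalence \cite{ch,hsy}. The chain in lemma \ref{key} is an approximate form of
the fact that a mixed second difference annihilates a sum of two periodic functions
(see \cite{lr}). What we add is their application to this theorem.

\section{The Nature of the Claim}\label{nature}

\subsection{Learning as an Orbit}

Fix a universal Turing machine. A \emph{code} is the rationalisation (definition
\ref{rat}) of a program for a computable function, so it is a rational number in
$[0,1)$. The next definition is that of \cite[Definitions 3.2 and 3.3]{ml}.

\begin{definition}\label{li}
\textbf{Learning Iteration.}

A learning iteration is a sequence $c=\langle c_n\rangle$ with
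$$
c_0=\rho(T_S), \qquad c_{n+1}=\mathcal{L}(c_n),
$$
where $T_S$ is a training set and $\mathcal{L}:\mathbb{Q}\to\mathbb{Q}$ is a
computable function whose values are codes. The set of all learning iterations is
denoted by $\Omega$.
\end{definition}

Looping and convergent iterations are included in $\Omega$. Nothing below changes
if the training set is held fixed.

\subsection{Chaos as a Property of the Orbit}

\begin{definition}\label{chaos}
\textbf{Chaotic Sequence.}

A sequence $\langle c_n\rangle$ in $[0,1]$ is chaotic if there is an $\epsilon>0$
such that, for all indices $i\ne j$, some $n>0$ satisfies
$$
|c_{i+n}-c_{j+n}|>\epsilon .
$$
\end{definition}

This is the sensitive dependence of \cite[Definition 3.1]{dn}, with the quantifiers
written out. That definition asks for separation only when $|c_i-c_j|<\epsilon$.
Ours implies it, for this $\epsilon$ and for every smaller one.

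In \cite{gm} an orbit is counted as chaotic once it is bounded, non repeating and
not Cauchy. Definition \ref{chaos} implies this too. In an orbit with $c_i=c_j$ the
pair $i,j$ never separates, and in a Cauchy sequence no sufficiently late pair
separates.

\subsection{The Meaning of `Almost Surely'}\label{as}

The set $\Omega$ is countable, so a countably additive probability on it is a list
of weights. For such a probability the theorem holds only if every non chaotic
iteration has been given weight zero. In particular it is \emph{false} whenever
every learner has positive weight, because $\mathcal{L}$ may be constant.

The arguments of \cite{gm,dn} have a uniform choice in mind, under which a single
outcome is negligible. On a countable set this calls for finite additivity, as it
does when one says that almost every integer is composite. We express uniformity by
the property that characterises Lebesgue measure, invariance under translation.

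Let $\|a\|$ be the distance from the real number $a$ to the nearest integer. It
obeys the triangle inequality, and $\|a\|\le|a|$. For real sequences write
$x\sim y$ if $\|x_n-y_n\|\to0$. An \emph{event} is a subset of $\Omega$ that is a
union of $\sim$ classes of $\Omega$. Thus an event depends only on long term
behaviour. The translate of an event $E$ by a computable rational sequence $u$ is
the event
$$
E+u=\{\,c\in\Omega \;:\; c-u\sim e \text{ for some } e\in E\,\}.
$$

\begin{definition}\label{unif}
\textbf{Uniform Probability.}

A finitely additive probability $P$ on the events is uniform if $P(E+u)=P(E)$ for
every event $E$ and every computable rational sequence $u$. A property holds almost
surely if the iterations lacking it lie in an event of probability zero for every
uniform $P$.
\end{definition}

Uniform probabilities exist as soon as the codes are effectively dense in $[0,1]$
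(definition \ref{dense} and lemma \ref{exist}). Density is also implicit in
\cite{gm,dn}, where accumulation points range over all of $[0,1]$. We use it only
to show that definition \ref{unif} is not empty.

\section{Translation, Chaos and Learning Iterations}\label{proofs}

\subsection{Properties of the Non Chaotic Iterations}

\begin{definition}\label{np}
\textbf{Nearly Periodic Sequence.}

A real sequence $x$ is nearly periodic if for every $\epsilon>0$ there is a lag
$k\ge1$ such that $\|x_{n+k}-x_n\|\le\epsilon$ for all large $n$.
\end{definition}

By the triangle inequality, this property is preserved by $\sim$. Let $v_n=1$ when
$n$ is a perfect square, and $v_n=0$ otherwise.

\begin{lemma}\label{key}
\textbf{A Shift at the Squares Destroys Near Periodicity.}

If $x$ and $y=x+tv$ are both nearly periodic, then the real number $t$ is an
integer.
\end{lemma}

\begin{proof}
Given $\epsilon>0$, take a lag $k$ for $x$ and a lag $l$ for $y$. Let $n$ be a
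large square. Then $n+k$, $n+l$ and $n+k+l$ come before the next square, so $x$ and
$y$ agree at these three indices. Writing $a\approx a'$ for
$\|a-a'\|\le\epsilon$, we have
$$
x_n\approx x_{n+k}=y_{n+k}\approx y_{n+k+l}=x_{n+k+l}
\approx x_{n+l}=y_{n+l}\approx y_n=x_n+t .
$$
Hence $\|t\|\le4\epsilon$, and $\epsilon$ was arbitrary.
\end{proof}

\begin{theorem}\label{main}
\textbf{Almost Sure Chaos of the Learning Iteration.}

A learning iteration (definition \ref{li}) is chaotic (definition \ref{chaos})
almost surely (definition \ref{unif}).
\end{theorem}

\begin{proof}
Let $B$ be the event that the iteration is nearly periodic. If $c$ is not chaotic,
then for every $\epsilon>0$ there are $i<j$ with $|c_{i+n}-c_{j+n}|\le\epsilon$ for
all $n>0$. Taking the lag $j-i$ shows that $c\in B$.

If $c$ lies in both $B+sv$ and $B+tv$, then $c-sv$ and $c-tv$ are nearly periodic,
so $s-t$ is an integer by lemma \ref{key}. For each $N\ge1$ the events
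$$
B,\quad B+\tfrac1N v,\quad\dots,\quad B+\tfrac{N-1}{N}v
$$
are therefore disjoint. A uniform $P$ gives them equal probability, so
$P(B)\le1/N$. Hence $P(B)=0$.
\end{proof}

\subsection{Properties of the Sequence Measure}\label{sm}

The proof of the main theorem is complete. This subsection compares it with the
model of \cite{gm,dn}, in which $\mathcal{L}$ need not be computable.

There an orbit interleaves $d\ge2$ convergent sequences, and the $d$ limits carry
Lebesgue measure \cite[Definition 5.3]{gm}, \cite[Definition 2.2]{dn}. This measure
leaves the order of interleaving open. We take the order to be drawn independently
at each step, as the estimate $p^N$ in \cite[Theorem 3.1]{dn} suggests. The proof
below is a precise form of that estimate. The same device is familiar from the
chaos game \cite{bv}.

\begin{theorem}\label{seq}
\textbf{Chaos under the Sequence Measure.}

Let $a_1,\dots,a_d$ be independent and uniform in $[0,1]$, with $d\ge2$. Let
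$\sigma_1,\sigma_2,\dots$ be independent and identically distributed in
$\{1,\dots,d\}$, each value having positive probability. With probability one,
every orbit $c$ in $[0,1]$ with $c_n-a_{\sigma_n}\to0$ is chaotic. It also mixes:
if $I\ni a_i$ and $J\ni a_j$ are open intervals and $k\ge1$, then $c_n\in I$ and
$c_{n+k}\in J$ for infinitely many $n$.
\end{theorem}

\begin{proof}
Fix $i,j,k$. As $n$ runs over the positive multiples of $k+1$, the events
$\{\sigma_n=i,\ \sigma_{n+k}=j\}$ are independent and have the same positive
probability. With probability one infinitely many of them occur, and this holds for
all the countably many triples $i,j,k$ together. That proves mixing. It also gives
$\limsup_n|c_{n+k}-c_n|\ge|a_1-a_2|$ for every $k\ge1$. Since $a_1\ne a_2$ with
probability one, $\epsilon=|a_1-a_2|/2$ serves in definition \ref{chaos}.
\end{proof}

In this model $\limsup_n c_n=\max_i a_i$ has a continuous distribution, whereas the
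computable orbits give only countably many values of $\limsup_n c_n$. So with
probability one the orbit is not a learning iteration at all. This is the gap
mentioned in section \ref{intro}. It does not arise in theorem \ref{main}, whose
sample space is $\Omega$ itself.

\section{Chaos And Uniform Probability - A Summary}

\begin{enumerate}
\item Looping, converging and visiting accumulation points in a fixed cycle are all
instances of near periodicity. Each line in the direction $v$ contains at most one
nearly periodic sequence modulo $1$. This one fact replaces the separate arguments
of \cite{gm,dn}.

\item The theorem holds for every uniform probability, but not for every
probability or every learner. Even non repetition is no guarantee of chaos, in
spite of the first assertion of \cite[Theorem A.1]{ml}. The construction in lemma
\ref{real}, applied to $u_n=1/2$, gives a non repeating learning iteration that
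converges.

\item As in \cite{ml}, the distances are between codes. Distant codes may compute
the same classifier, so the theorem makes no prediction about a particular training
method. The further claims of \cite{ml}, on non computable limits and self
similarity, are not treated here.
\end{enumerate}

\appendix
\section{Definitions and Facts Used}

\begin{definition}\label{rat}
\textbf{Rationalisation.}

Identify the tape alphabet with the digits $0,\dots,b-1$, where $b\ge2$. The
rationalisation of a string $w=w_1\dots w_m$ is the base $b$ fraction
$\rho(w)=0.w_1\dots w_m$ \cite{gm}.
\end{definition}

\begin{definition}\label{dense}
\textbf{Effectively Dense Codes.}

The codes are effectively dense if some algorithm extends every finite string to a
program for a computable function.
\end{definition}

This holds under the usual convention that every string is a program. If only total
functions are admitted, it holds whenever any string can be effectively completed
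to a syntax error, and syntax errors denote the classifier that rejects everything.

\begin{lemma}\label{real}
\textbf{Realisation of Computable Sequences.}

Suppose the codes are effectively dense. For every training set $T_S$ and every
computable rational sequence $u$, there is a learning iteration $c\sim u$ with
$c_0=\rho(T_S)$.
\end{lemma}

\begin{proof}
For a finite base $b$ fraction $x\in[0,1)$, let $\ell(x)$ be the position of its
last nonzero digit, with $\ell(0)=0$. Put $c_0=\rho(T_S)$. Given $c_{n-1}$, write
the first $\ell(c_{n-1})$ digits of the fractional part of $u_n$, append the digit
$1$, extend this string to a program, and let $c_n$ be its code. Then $\ell(c_n)$
strictly increases. So the terms are distinct, $\ell(c_n)\ge n$, and
$\|c_n-u_n\|\le b^{1-n}$.

Put $\mathcal{L}(c_n)=c_{n+1}$, and $\mathcal{L}(x)=c_1$ at every other rational.
This function is computable, because $x=c_n$ requires that $x$ be a finite base $b$
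fraction in $[0,1)$ and that $n\le\ell(x)$.
\end{proof}

\begin{lemma}\label{exist}
\textbf{Existence of Uniform Probabilities.}

If the codes are effectively dense, then a uniform probability exists.
\end{lemma}

\begin{proof}
The computable rational sequences modulo $\sim$ form a countable abelian group
$G=\{g_1,g_2,\dots\}$. Every learning iteration is such a sequence, and by lemma
\ref{real} every class contains a learning iteration. So events correspond to
subsets of $G$, and their translates to translates in $G$.

It remains to recall the classical averaging argument for abelian groups
(see \cite{vn}). Let $P_m$ be the law of $r_1g_1+\dots+r_mg_m$, where the $r_i$ are
independent and uniform in $\{1,\dots,m\}$. Replacing $r_i$ by $r_i-1$ changes any
probability by at most $1/m$, so
$$
|P_m(E+g_i)-P_m(E)|\le 1/m \qquad (i\le m).
$$
The limit of $P_m(E)$ along a fixed free ultrafilter is then a uniform probability.
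\end{proof}

The same estimate, applied to the $N$ disjoint translates in theorem \ref{main},
gives $P_m(B)\le1/N+1/m$ for all large $m$. So the theorem also has a form with no
ultrafilter: under the ordinary finite samplings $P_m$, the probability of near
periodicity tends to zero.

\begin{thebibliography}{9}

\bibitem{bv}
M.~F. Barnsley and A.~Vince,
\emph{The chaos game on a general iterated function system},
arXiv:1005.0322 (2010).

\bibitem{ch}
J.~P.~R. Christensen,
\emph{On sets of Haar measure zero in abelian Polish groups},
Israel J. Math. \textbf{13} (1972), 255--260.

\bibitem{hsy}
B.~R. Hunt, T.~Sauer and J.~A. Yorke,
\emph{Prevalence: a translation-invariant ``almost every'' on
infinite-dimensional spaces},
Bull. Amer. Math. Soc. \textbf{27} (1992), 217--238.

\bibitem{lr}
M.~Laczkovich and Sz.~Gy. R\'ev\'esz,
\emph{Periodic decompositions of continuous functions},
Acta Math. Hungar. \textbf{54} (1989), 329--341.

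\bibitem{gm}
N.~Mondal and P.~P. Ghosh,
\emph{Universal computation is `almost surely' chaotic},
arXiv:1111.4949 (2011).

\bibitem{ml}
N.~Mondal and P.~P. Ghosh,
\emph{`Almost sure' chaotic properties of machine learning methods},
arXiv:1407.7417 (2014).

\bibitem{dn}
N.~Mondal and P.~P. Ghosh,
\emph{On the dynamical nature of computation},
arXiv:1410.8402 (2014).

\bibitem{vn}
J.~von Neumann,
\emph{Zur allgemeinen Theorie des Masses},
Fund. Math. \textbf{13} (1929), 73--116.

\end{thebibliography}

\end{document}
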